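\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumptionA}{A.}
\newtheorem{assumptionB}{B.}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Persistent homology of the gradient of a regression function: minimax estimation under one-sided smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
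Kumar and Dhar proposed to read the shape of a regression curve from the barcode of its derivative, without estimating the derivative uniformly. They left open the case of $d\ge2$ regressors, where the gradient has multiparameter persistent homology. We solve the estimation problem in every dimension. Suppose that the regression function has smoothness $\beta\in[1,2]$, and that from one side only it has smoothness $\alpha\in[\beta,2]$, $\alpha>1$. The case $\alpha=2$ is semiconvexity. We prove that, in each homological degree $0,\dots,d-1$, the minimax rate for the persistent homology of the gradient is
\[
(\log n/n)^{\frac{\alpha-1}{2\alpha+1+(d-1)\alpha/\beta}} .
\]
Whenever $\alpha>\beta$, this is polynomially faster than any uniform estimator of the gradient. For Lipschitz semiconvex functions the rate is $(\log n/n)^{1/(2d+3)}$, although no estimator of the gradient is uniformly consistent. The reason is a new stability theorem, with sharp exponent, in which the $L^p$ distance between two functions controls the persistent homology of their gradients. Semiconvexity cannot be relaxed to any larger rotation invariant convex cone of Hessians. Finally, when $\alpha>2d/(d+1)$, ordinary one-parameter barcodes of the gradient characterize convexity and bound the distance from it.

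\medskip
\noindent\textbf{Keywords:} Topological data analysis, Multiparameter persistent homology, Non-parametric regression, Gradient, Minimax rates, Semiconvexity, Convexity.

\section{Introduction}

Many questions about the shape of a regression function are questions about its first derivative. SiZer \cite{CM} looks for significant zero crossings of a smoothed derivative. Kumar and Dhar \cite{KD} proposed to summarize all super-level sets of the derivative by persistent homology, and used the resulting barcodes to describe monotonicity, convexity and modality. Their paper raises two problems. The first is to estimate this persistent homology without a uniform estimate of the derivative, which the stability theorem of \cite{CEH} would require. The second, left open in their conclusion, is to treat a regression function $m$ of $d\ge2$ variables. The sets
\begin{equation}\label{eq:levels}
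D_t=\{x:\ \partial_1m(x)>t_1,\ \dots,\ \partial_dm(x)>t_d\},\qquad t\in\R^d,
\end{equation}
then form a $d$-parameter filtration, whose homology is not described by a barcode \cite{CZ}.

Earlier work concerns functions whose own values are observed. Bubenik, Carlsson, Kim and Luo \cite{BCKL} combined the stability theorem with a sharp sup-norm estimator, and confidence sets were obtained from stability in \cite{Fasy}. Bobrowski, Mukherjee and Taylor \cite{BMT} introduced the estimator that \cite{KD} adapts to the derivative. It avoids sup-norm consistency but does not come with a minimax rate. The closest statistical results are those of Henneuse \cite{H1,H2}. He obtained optimal rates for real-valued signals that are piecewise H\"older or piecewise constant, under reach conditions on the set of jumps. For vector-valued functions, Andr\'e, Li, Loiseaux and Oudot \cite{ALLO} estimate multiparameter persistent homology from sampled values, assuming a modulus of continuity. Applied to \eqref{eq:levels}, that approach needs a modulus of continuity for $\nabla m$ and uniformly accurate values of $\nabla m$.

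We show that neither is needed. Consider a derivative that climbs a very steep ramp. A small error in the position of the ramp is a large error in the sup-norm, but it does not change the barcode. A narrow spike does change the barcode, and a spike has to go both up and down. It should therefore be enough to limit how fast the derivative can \emph{decrease}. The corresponding condition in $\R^d$ is
\begin{equation}\label{eq:onesided}
\ip{\nabla m(x)-\nabla m(x')}{x-x'}\ \ge\ -L|x-x'|^{\alpha},\qquad 1<\alpha\le2 .
\end{equation}
This is a form of paraconvexity \cite{Rol}, or semiconvexity with a modulus \cite{CS}. It holds for every convex function, for the sum of a convex function and a function with H\"older gradient, and for arbitrarily sharp smoothings of a maximum of uniformly smooth functions. It allows near-jumps of the gradient without any reach condition on where they occur.

\subsection{Contribution}

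Theorem~\ref{th:rate} gives the exact minimax rate for the multiparameter persistent homology of the gradient under \eqref{eq:onesided}, together with an explicit estimator. The design density is unknown. The same estimator recovers simultaneously the one-parameter barcodes of $|\nabla m-\zeta|$ for all $\zeta\in\R^d$. The rate is polynomially faster than the sup-norm rate for the gradient as soon as the one-sided smoothness exceeds the two-sided smoothness. This answers both problems above. To our knowledge the result is new even for $d=1$.

Theorem~\ref{th:stab} is the deterministic statement behind it. On the same classes, the persistent homology of $\nabla m$ is a H\"older continuous function of $m\in L^p$, and we find the best exponent. Theorem~\ref{th:cone} shows that semiconvexity is a true boundary. For instance, if convexity is weakened to subharmonicity in dimension $d\ge2$, uniform consistency is lost.

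Theorem~\ref{th:convex} extends the convexity criterion of \cite{KD} to several regressors. If $\alpha>2d/(d+1)$, a function is convex exactly when certain degree-zero barcodes of its gradient have no finite bar, and the longest finite bar bounds the distance from convexity. Related characterizations are Ball's, through local injectivity of the gradient \cite{Ball}, and the detection of convex planar shapes by persistence in \cite{TMO}.

\subsection{Challenges}

For convex functions, convergence of the functions implies convergence of the graphs of their subdifferentials. This is Attouch's theorem; see \cite{RW}, and \cite{Pol} for a non-convex extension. But two sets can be close and still have very different homology. When $\alpha=2$, Minty's parametrization \cite{Minty} removes this difficulty, since $x\mapsto x+\tau\nabla m(x)$ is injective for small $\tau$. When $\alpha<2$, it may fail to be injective for every $\tau$. We use it only as a coarse coordinate, with a different $\tau$ at each scale, and pass through all scales by an iteration in the manner of Reifenberg \cite{Reif}.

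The second difficulty is statistical. The features that are hardest to see are needles lying along the floor of a sharp valley of $m$, and their directions are unknown. We average along segments in all directions and combine the averages by a tournament of the kind used by Le Cam and Birg\'e \cite{Birge}.

The third concerns convexity. A function need not be constant on a connected set of critical points \cite{Whitney}. We control this by a count in the style of Yomdin's quantitative Sard theorem \cite{Yomdin}. We then prove a quantitative analogue of Aumann's topological characterization of convex sets \cite{Aumann}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the topological notions. Section~\ref{sec:main} describes the model, the estimator and the main results. Section~\ref{sec:signif} gives the measure of significance, and Section~\ref{sec:struct} applies it to monotonicity, convexity and modality. Section~\ref{sec:concl} concludes. The proofs are in Section~\ref{sec:app}. The article contains no numerical study.

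\section{Preliminaries}\label{sec:prelim}

\subsection{Persistent homology of a vector field}

We use singular homology over a fixed field. A \emph{vector field} is a continuous map $G:X\to\R^d$ on a topological space $X$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

\begin{definition}[\textbf{Multiparameter persistent homology}]
$PH_k(G)$ is the family of vector spaces $H_k(\{G>t\})$, $t\in\R^d$, with the maps induced by inclusion. Two such families $U,V$ are \emph{$\epsilon$-interleaved} if there are linear maps $U_t\to V_{t-\epsilon\mathbf 1}$ and $V_t\to U_{t-\epsilon\mathbf 1}$ that commute with the internal maps, and whose compositions are the internal maps for the shift $2\epsilon\mathbf 1$. The \emph{interleaving distance} $d_I$ is the infimum of such $\epsilon$ (see \cite{Lesnick}).
\end{definition}

\begin{definition}[\textbf{Slope barcodes}]
Let $X$ be homeomorphic to $\R^d$ and let $G$ be proper. For $\zeta\in\R^d$, $\mathcal B_k(G,\zeta)$ is the degree-$k$ barcode of the filtration $\{|G-\zeta|<t\}$, $t>0$.
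\end{definition}

These filtrations are q-tame, so their barcodes are defined \cite{CSGO}. In degree zero there is exactly one infinite bar. We write $\delta_B$ for the bottleneck distance. The next notion is a variant of the persistent homotopy type distance of \cite{FLM}.

\begin{definition}[\textbf{Homotopy distance}]
For $G:X\to\R^d$ and $G':X'\to\R^d$, let $d_h(G,G')$ be the infimum of the $\epsilon$ for which there are continuous maps $f:X\to X'$ and $g:X'\to X$ such that:
\begin{itemize}
\item $|G'\circ f-G|\le\epsilon$ and $|G\circ g-G'|\le\epsilon$;
\item there is a homotopy $H$ from $\mathrm{id}_X$ to $g\circ f$ with $|G(H(x,s))-G(x)|\le2\epsilon$ for all $x,s$, and likewise for $f\circ g$ and $G'$.
\end{itemize}
\end{definition}

Composing maps and concatenating homotopies gives the triangle inequality for $d_h$. The maps $f$ and $g$ induce $\epsilon$-interleavings of all the filtrations above. The algebraic stability theorem says that $\epsilon$-interleaved q-tame one-parameter modules have bottleneck distance at most $\epsilon$ \cite{CSGO}. Hence we have the following known fact.

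\begin{theorem}[\textbf{Stability theorem}]\label{th:known}
For all $k$ and $\zeta$,
\[
d_I\big(PH_k(G),PH_k(G')\big)\le d_h(G,G'),\qquad
\delta_B\big(\mathcal B_k(G,\zeta),\mathcal B_k(G',\zeta)\big)\le d_h(G,G'),
\]
the second whenever the slope barcodes are defined. If $X=X'$, then $d_h(G,G')\le\|G-G'\|_\infty$.
\end{theorem}

\subsection{The completed gradient}

Let $W=[-1,1]^d$, and let $N_W(x)=\{\nu:\ip{\nu}{x'-x}\le0\text{ for all }x'\in W\}$ be the normal cone at $x\in W$. It equals $\{0\}$ at interior points.

\begin{definition}[\textbf{Completed gradient}]
For $m\in C^1(W)$ put
\[
\Gamma_m=\{(x,\xi)\in W\times\R^d:\ \xi-\nabla m(x)\in N_W(x)\},\qquad G_m(x,\xi)=\xi .
\]
\end{definition}

Over the interior of $W$, the set $\Gamma_m$ is the graph of $\nabla m$, and $G_m$ is the gradient. For $d=1$ the completion continues the graph of $m'$ to $-\infty$ at the left end and to $+\infty$ at the right end. The set $\Gamma_m$ is closed and $G_m$ is proper. The map $(x,\xi)\mapsto x+\xi-\nabla m(x)$ is a homeomorphism from $\Gamma_m$ onto $\R^d$, whose inverse is given by projecting onto $W$.

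Some boundary convention is unavoidable. A convex function can vanish on $\{x_1\le1-\epsilon\}$ and have slope one at $x_1=1$. For small $\epsilon$ it cannot be told from zero, yet its sets \eqref{eq:levels} are different. Remark~\ref{rem:window} shows that our results also cover the sets \eqref{eq:levels} themselves on interior windows.

\section{Problem formulation and main results}\label{sec:main}

We observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ from the model
\[
Y_i=m(X_i)+u_i,\qquad X_i\in W,\quad m\in C^1(W).
\]

\begin{assumptionA}
The $X_i$ have an unknown density on $W$ with values in $[p_{\min},p_{\max}]$, where $p_{\min}>0$.
\end{assumptionA}
\begin{assumptionA}
The errors satisfy $\mathbb E(e^{su_i}\mid X_i)\le e^{\sigma^2s^2/2}$ for all $s\in\R$.
\end{assumptionA}

Lower bounds are stated for the \emph{standard model}, in which the design is uniform and the errors are $N(0,\sigma^2)$ and independent of the design. Fix $L,M>0$ and $1\le\beta\le\alpha\le2$ with $\alpha>1$. Let $\Sigma$ be the class of $m\in C^1(W)$ satisfying the following two conditions.

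\begin{assumptionB}
Inequality \eqref{eq:onesided} holds for all $x,x'\in W$.
\end{assumptionB}
\begin{assumptionB}
$|\nabla m(x)|\le M$ and $|\nabla m(x)-\nabla m(x')|\le2M|x-x'|^{\beta-1}$ for all $x,x'\in W$.
\end{assumptionB}

For $\beta=1$, Assumption B.2 says only that the gradient is bounded. For the opposite one-sided condition, replace $m$ by $-m$. Given a scale $0<\rho\le1$, put
\begin{equation}\label{eq:scales}
\eta=4L\rho^{\alpha-1},\qquad w=2/\lceil\rho^{-\alpha/\beta}\rceil .
\end{equation}
The estimator is constructed as follows.

\begin{enumerate}
\item Partition $W$ into cubes of side $w$. In each cube fit an affine function by least squares, taking zero if the fit is not unique. Call the resulting function $\tilde m$.
\item For a bounded Borel function $v$ on $W$ and $x,x'\in W$, define
\[
D_v(x,x')=4\int_0^1\operatorname{sign}(2t-1)\,v\big(x+t(x'-x)\big)\,dt .
\]
The quantity $D_{\tilde m}(x,x')$ measures how much $m$ rises along the segment from $x$ to $x'$.
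\item Let $\mathcal G\subset W$ be the grid obtained by dividing $[-1,1]$ into $\lceil\rho^{-\alpha}\rceil$ equal intervals in each coordinate. For $j\in\Z^d$ and $x,x'\in\mathcal G$, put
\[
V_j(x)=\eta\Big(\frac{|x|^2}{2\rho}-\ip jx\Big),\qquad S_j(x,x')=D_{\tilde m}(x,x')+V_j(x')-V_j(x).
\]
\item Let $\hat x_j$ be the first point of $\mathcal G$, in a fixed order, that minimizes
\[
\operatorname{rad}_j(x)=\max\{|x'-x|:\ x'\in\mathcal G,\ S_j(x,x')\le0\},
\]
and put $\hat\xi_j=\eta(j-\hat x_j/\rho)$.
\item Interpolate $j\mapsto(\hat x_j,\hat\xi_j)$ linearly on the standard (Freudenthal) triangulation of $\Z^d$. This gives a map $\hat\Psi=(\hat x,\hat G):\R^d\to W\times\R^d$. The estimator is the piecewise linear vector field $\hat G$.
\end{enumerate}

The field $\hat G$ is proper, because $\hat G(y)=\eta(y-\hat x(y)/\rho)$. It is not an estimate of $\nabla m$ at prescribed points. It estimates the gradient in a new system of coordinates, in which steep ramps have been stretched out. Define
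\[
\gamma=1+(d-1)\frac{\alpha}{\beta},\qquad
\rho_n=\Big(\frac{\log n}{n}\Big)^{\frac1{2\alpha+\gamma}},\qquad
r_n=\rho_n^{\alpha-1}.
\]

\begin{theorem}\label{th:rate}
There are positive constants $C_0,c,n_0$, depending only on $d$ and the constants in the assumptions, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under A.1 and A.2, the estimator with $\rho=\rho_n$ satisfies, for $n\ge n_0$,
\[
\inf_{m\in\Sigma}\ \PP_m\big(d_h(\hat G,G_m)\le C_0r_n\big)\ \ge\ 1-\frac1n .
\]
On this event $d_I(PH_k(\hat G),PH_k(G_m))\le C_0r_n$ and $\delta_B(\mathcal B_k(\hat G,\zeta),\mathcal B_k(G_m,\zeta))\le C_0r_n$, simultaneously for all $k$ and $\zeta$.
\item In the standard model, for every $k\in\{0,\dots,d-1\}$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat{PH}}\ \sup_{m\in\Sigma}\ \PP_m\big(d_I(\widehat{PH},PH_k(G_m))\ge cr_n\big)\ \ge\ \frac12 ,
\]
where the infimum is over all estimators.
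\item In the standard model, for every $n$ and every estimator $\hat g$ of the gradient,
\[
\sup_{m\in\Sigma,\ m\text{ convex}}\PP_m\Big(\|\hat g-\nabla m\|_\infty\ge c\,n^{-\frac{\beta-1}{2\beta+d}}\Big)\ \ge\ \frac14 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The exponent $(\alpha-1)/(2\alpha+\gamma)$ is strictly increasing in $\alpha$. At $\alpha=\beta$ it equals the classical exponent $(\beta-1)/(2\beta+d)$ for the gradient \cite{Stone}. So for $\alpha>\beta$ no bound obtained from sup-norm stability can reach the minimax rate. For $\alpha=2$ and $\beta=1$ the exponent is $1/(2d+3)$, while part (iii) excludes uniform consistency for the gradient. For $d=1$ it is $(\alpha-1)/(2\alpha+1)$, and the two-sided smoothness plays no role.
\end{remark}

\begin{theorem}\label{th:stab}
Let $1\le p\le\infty$. There is a constant $C$ such that all $m,m'\in\Sigma$ with $\|m-m'\|_{L^p}\le1$ satisfy
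\[
d_h(G_m,G_{m'})\ \le\ C\,\|m-m'\|_{L^p}^{\frac{\alpha-1}{\alpha+\gamma/p}} .
\]
The exponent cannot be increased, even if the left side is replaced by $d_I(PH_k(G_m),PH_k(G_{m'}))$ for a single $k\in\{0,\dots,d-1\}$.
\end{theorem}

Semiconvexity requires the Hessian, after adding a multiple of the identity, to lie in the cone $\mathcal P$ of positive semidefinite matrices. No larger cone will do, even with nothing added.

\begin{theorem}\label{th:cone}
Let $\mathcal K\supsetneq\mathcal P$ be a convex cone of symmetric $d\times d$ matrices that is invariant under orthogonal conjugation. Let $\Sigma_{\mathcal K}$ consist of the smooth $m$ with $|\nabla m|\le M$ and $\nabla^2m\in\mathcal K$ everywhere. There is $c>0$ such that, in the standard model and for every $n$,
\[
\inf_{\widehat{PH}}\ \sup_{m\in\Sigma_{\mathcal K}}\ \PP_m\big(d_I(\widehat{PH},PH_0(G_m))\ge c\big)\ \ge\ \frac12 .
\]
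\end{theorem}

We sketch the proof of Theorem~\ref{th:rate}(i). Measure positions in units of $\rho$ and slopes in units of $\eta$. By B.1, the map $(x,\xi)\mapsto x/\rho+\xi/\eta$ is then a coordinate on $\Gamma_m$ up to a bounded error. A point of $\Gamma_m$ with coordinate $j$ is found by minimizing $m+V_j$, and Step 4 locates this minimizer to within a multiple of $\rho$. So $\hat\Psi$ is a coarse inverse of the coordinate. Coarse inverses also exist at the scales $\rho/2,\rho/4,\dots$, and their errors in the slope decrease geometrically. Composing them pushes $\hat\Psi$ continuously onto $\Gamma_m$ and produces the required homotopies.

\begin{remark}\label{rem:window}
The proof controls positions as well as slopes. For $O\subset\R^d\times\R^d$, let $O^+$ be its enlargement by $C_0\rho_n$ in $x$ and by $C_0r_n$ in $\xi$. With probability at least $1-1/n$, the maps of Proposition~\ref{prop:equiv} send $\Gamma_m\cap O$ into $\hat\Psi^{-1}(O^+)$ and $\hat\Psi^{-1}(O)$ into $\Gamma_m\cap O^+$, for all $O$ at once. Their compositions are homotopic to the inclusions into the twice enlarged sets. If $A$ lies in the interior of $W$ and $O=A\times\{\xi>t\}$, then $\Gamma_m\cap O$ is a copy of $A\cap D_t$.
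\end{remark}

\begin{remark}
For $d=1$, the functions used to prove Theorem~\ref{th:cone} have bounded derivatives with at most two turning points. Thus tameness and boundedness of the derivative cannot by themselves give an error bound that is uniform in $m$ and tends to zero.
\end{remark}

\section{Statistical significance of local structures}\label{sec:signif}

Put $\epsilon_n=C_0r_n$. By Theorem~\ref{th:rate}(i), for $n\ge n_0$ the set
\[
\mathcal C_n=\{G:\ d_h(G,\hat G)\le\epsilon_n\}
\]
contains $G_m$ with probability at least $1-1/n$, for every $m\in\Sigma$. By Theorem~\ref{th:rate}(ii), the order of its radius cannot be improved. Following \cite{Fasy,KD}, we call a bar of $\mathcal B_k(\hat G,\zeta)$ \emph{significant} if it is longer than $2\epsilon_n$. When $G_m\in\mathcal C_n$, the significant bars are matched with distinct true bars whose endpoints differ from theirs by at most $\epsilon_n$. This holds for all $k$ and $\zeta$ together, so $\zeta$ may be chosen after looking at the data.

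\subsection{Bandwidth selection}

The estimator has two bandwidths, the length $\rho$ and the width $w$ of a needle. A change of slope of order $\eta$ over the length $\rho$ changes $m$ by about $\rho^\alpha$. The width is chosen so that the bias $w^\beta$ has this same order. A needle contains about $n\rho w^{d-1}\asymp n\rho^\gamma$ observations. Equating the resulting noise level $(\log n/(n\rho^\gamma))^{1/2}$ with $\rho^\alpha$ gives $\rho_n$. The preliminary fit $\tilde m$ is deliberately undersmoothed when $\alpha>\beta$. Its noise is reduced only in Step 2.

\section{Local structures with several regressors}\label{sec:struct}

\subsection{Monotonicity}

Let $A$ be a convex subset of the interior of $W$. The first bar in the sub-level barcode of $\partial_im$ on $A$ is born at $\mu_i(A)=\inf_A\partial_im$. Put $\hat\mu_i(A)=\inf\{\hat G_i(y):\hat x(y)\in A\}$. Let $A^+$ and $A^-$ be $A$ enlarged and shrunk by $C_0\rho_n$. On the event of Remark~\ref{rem:window},
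\[
\hat\mu_i(A^+)-\epsilon_n\ \le\ \mu_i(A)\ \le\ \hat\mu_i(A^-)+\epsilon_n .
\]
A positive left side certifies that $m$ increases in $x_i$ on $A$. A negative right side certifies that it does not.

\subsection{Convexity}

Let $\ell(G)$ be the supremum, over $\zeta\in\R^d$, of the lengths of the finite bars of $\mathcal B_0(G,\zeta)$, with $\ell(G)=0$ if there are none. Let $\check m$ be the greatest convex minorant of $m$ on $W$.

\begin{theorem}\label{th:convex}
If $m\in C^1(W)$ is convex, then $\ell(G_m)=0$. Conversely, let $\alpha>2d/(d+1)$. Then every $m\in\Sigma$ satisfies
\[
\|m-\check m\|_\infty\le C\,\ell(G_m)^{\theta},\qquad \theta=1-\frac{d-1}{(d+1)(\alpha-1)}>0,
\]
where $C$ depends only on $d,\alpha,L,M$. In particular, $m\in\Sigma$ is convex if and only if no barcode $\mathcal B_0(G_m,\zeta)$ has a finite bar.
\end{theorem}

For semiconvex functions the theorem applies in every dimension, with $\theta=2/(d+1)$. Only degree zero is used. The boundary completion is what separates convex functions from concave and saddle-shaped ones.

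\begin{corollary}\label{cor:test}
Reject convexity when $\ell(\hat G)>2\epsilon_n$. For $n\ge n_0$, this test errs with probability at most $1/n$ at every convex $m$ satisfying B.2, and at every $m\in\Sigma$ with $\ell(G_m)>4\epsilon_n$. In the standard model, if $4\epsilon_n$ is replaced by $cr_n$ with $c$ small, the two maximal error probabilities of any test sum to at least $1-o(1)$.
\end{corollary}

When $\alpha>2d/(d+1)$, the test therefore detects every $m\in\Sigma$ whose sup-norm distance from the convex functions exceeds a constant times $r_n^\theta$. Its optimality is claimed only for separation measured by $\ell$.

\subsection{Modality}

Interior modes, antimodes and saddles of $m$ are zeros of $G_m$, so they are reflected in $\mathcal B_0(G_m,0)$. Suppose that $J$ bars of $\mathcal B_0(\hat G,0)$ are born before $t$ and die after $t'$, where $t'>t+2\epsilon_n$. If $G_m\in\mathcal C_n$, then there are $J$ points of $\Gamma_m$ with $|\xi|<t+\epsilon_n$, no two of which are joined by a path on which $|\xi|<t'-\epsilon_n$. This certifies $J$ separate regions of small slope. It does not by itself say which of them contain a mode.

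\section{Conclusion}\label{sec:concl}

The persistent homology of a gradient is a statistically simpler object than the gradient. One-sided smoothness is enough to estimate it, in any number of variables, and we have found the optimal rate. The lack of a barcode for multiparameter modules does not obstruct this. The whole module is estimated in the interleaving distance, and one-parameter barcodes drawn from the same estimate suffice to decide convexity.

Several questions remain. Our estimator uses $\alpha$, $\beta$ and $L$, and we have not studied adaptation. The constant $C_0$ can be traced through the proofs, but it is far from sharp, and practical use would need a better calibration. We do not know whether the threshold $2d/(d+1)$ or the exponent $\theta$ in Theorem~\ref{th:convex} is optimal for $d\ge2$, or whether homology of higher degree can lower the threshold.

\section{Appendix}\label{sec:app}

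\subsection{Notations}

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $m$, $\rho$ or $n$. We write $\Gamma=\Gamma_m$. With $\eta$ as in \eqref{eq:scales}, put
\[
\|(x,\xi)\|_\rho=\Big(\frac{|x|^2}{\rho^2}+\frac{|\xi|^2}{\eta^2}\Big)^{1/2},\qquad
\Phi_\rho(x,\xi)=\frac x\rho+\frac\xi\eta .
\]
Then $|\Phi_\rho z|\le\sqrt2\|z\|_\rho$. We write $\dist_\rho$ for distance in this norm.

If $\nu\in N_W(x)$ and $\nu'\in N_W(x')$, then $\ip{\nu-\nu'}{x-x'}\ge0$. So B.1 extends to $\Gamma$:
\begin{equation}\label{eq:mono}
\ip{\xi-\xi'}{x-x'}\ge-L|x-x'|^\alpha\qquad\text{for }(x,\xi),(x',\xi')\in\Gamma .
\end{equation}
Let $(x,\xi)\in\Gamma$, $x'\in W$ and $x_t=x+t(x'-x)$. Apply \eqref{eq:mono} to $(x,\xi)$ and $(x_t,\nabla m(x_t))$, and divide by $t$. This gives
\begin{equation}\label{eq:ray}
\ip{\nabla m(x_t)}{x'-x}\ \ge\ \ip{\xi}{x'-x}-L|x'-x|^\alpha,\qquad0<t\le1 .
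\end{equation}

\subsection{Definitions}

\begin{definition}[\textbf{Chart}]
A continuous map $\Psi:\R^d\to\R^{2d}$ is a \emph{$K$-chart} of $\Gamma$ at scale $\rho$ if
\[
\|\Psi(y)-z\|_\rho\le K\big(1+|y-\Phi_\rho z|\big)\qquad\text{for all }y\in\R^d,\ z\in\Gamma .
\]
\end{definition}

\subsection{Proof of the upper bounds}

Lemmas~\ref{lem:minty} and~\ref{lem:retract} and Proposition~\ref{prop:equiv} show that any chart carries the persistent homology of $G_m$. They use only B.1. Lemmas~\ref{lem:tour} and~\ref{lem:noise} show that $\hat\Psi$ is a chart with high probability.

\begin{lemma}\label{lem:minty}
The map $\Phi_\rho:\Gamma\to\R^d$ is onto, and
\begin{equation}\label{eq:quasi}
\|z-z'\|_\rho\le1+\sqrt2\,|\Phi_\rho z-\Phi_\rho z'|\qquad\text{for }z,z'\in\Gamma .
\end{equation}
Suppose that for each $j\in\Z^d$ we have $z_j\in\Gamma$ with $\Phi_\rho z_j=j$, and a point $\hat z_j\in\R^{2d}$ with $\|\hat z_j-z_j\|_\rho\le K_0$. Then the piecewise linear interpolant of $j\mapsto\hat z_j$ is a $K$-chart with $K=K_0+1+\sqrt{2d}$.
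\end{lemma}

\begin{proof}
Given $y$, let $x$ minimize $m(x)/\eta+|x|^2/(2\rho)-\ip yx$ over $W$. The first order condition says that $\xi=\eta(y-x/\rho)$ satisfies $\xi-\nabla m(x)\in N_W(x)$. So $(x,\xi)\in\Gamma$ and $\Phi_\rho(x,\xi)=y$.

For two points of $\Gamma$ put $a=(x-x')/\rho$ and $b=(\xi-\xi')/\eta$. By \eqref{eq:mono}, $\ip ab\ge-|a|^\alpha/4\ge-(1+|a|^2)/4$. Hence $|a+b|^2\ge\frac12(|a|^2+|b|^2)-\frac12$, which gives \eqref{eq:quasi}.

The interpolant at $y$ is a convex combination of points $\hat z_j$ with $|j-y|\le\sqrt d$. By \eqref{eq:quasi}, each of them is within $K_0+1+\sqrt2(\sqrt d+|y-\Phi_\rho z|)$ of $z\in\Gamma$.
\end{proof}

\begin{lemma}\label{lem:retract}
For every $\rho\in(0,1]$ there is a continuous map $R:\R^{2d}\to\Gamma$ with the following properties, where $C$ depends only on $d$ and $\alpha$.
\begin{enumerate}[label=(\alph*)]
\item $\|Rz-z\|_\rho\le C(1+\dist_\rho(z,\Gamma))$ for all $z\in\R^{2d}$.
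\item The restriction $R|_\Gamma$ is homotopic to the identity through maps $\Gamma\to\Gamma$ that move each point by at most $C$ in $\|\cdot\|_\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the subscript $i$ for the scale $2^{-i}\rho$, $i\ge0$. Since $0<\alpha-1\le1$, the norms satisfy
\begin{equation}\label{eq:norms}
2^{\alpha-1}\|z\|_i\ \le\ \|z\|_{i+1}\ \le\ 2\|z\|_i .
\end{equation}
By Lemma~\ref{lem:minty} there is a $K$-chart $\Psi_i$ at each scale, with $K=1+\sqrt{2d}$. Put $P_i=\Psi_i\circ\Phi_i:\R^{2d}\to\R^{2d}$. We claim that, for all $z\in\R^{2d}$,
\begin{equation}\label{eq:P}
\dist_i(P_iz,\Gamma)\le K,\qquad \|P_iz-z\|_i\le C\big(1+\dist_i(z,\Gamma)\big).
\end{equation}
For the first bound, compare $P_iz$ with a point $z'\in\Gamma$ such that $\Phi_iz'=\Phi_iz$. For the second, note that $\|P_iz-z'\|_i\le K(1+\sqrt2\|z-z'\|_i)$ for every $z'\in\Gamma$.

Let $Q_{i,l}=P_l\circ\dots\circ P_i$ for $l\ge i$. If $l>i$, then $\dist_l(Q_{i,l-1}z,\Gamma)\le2K$ by \eqref{eq:norms} and \eqref{eq:P}. The map $P_l$ therefore moves this point by at most $C$ in $\|\cdot\|_l$, and so
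\[
\|Q_{i,l}z-Q_{i,l-1}z\|_i\le C\,2^{-(l-i)(\alpha-1)}\qquad\text{for all }z\in\R^{2d}.
\]
Thus $Q_{i,l}$ converges uniformly, as $l\to\infty$, to a continuous map $R_i$. Its values lie in $\Gamma$, because $\Gamma$ is closed and $\dist_i(Q_{i,l}z,\Gamma)\le K2^{-(l-i)(\alpha-1)}$. Summing the series and using \eqref{eq:P} for the first step gives
\begin{equation}\label{eq:R}
\|R_iz-z\|_i\le C\big(1+\dist_i(z,\Gamma)\big).
\end{equation}
So $R=R_0$ satisfies (a).

By construction $R_i=R_{i+1}\circ P_i$. For $z\in\Gamma$ and $s\in[0,1]$ put
\[
H_i(z,s)=R_{i+1}\big((1-s)P_iz+sz\big).
\]
This is a homotopy in $\Gamma$ from $R_i|_\Gamma$ to $R_{i+1}|_\Gamma$. By \eqref{eq:norms}--\eqref{eq:R}, $\|H_i(z,s)-z\|_i\le C$, and hence $\|H_i(z,s)-z\|_0\le C2^{-i(\alpha-1)}$. Run $H_i$ during the time interval $[1-2^{-i},1-2^{-i-1}]$, and take the identity at time $1$. The last bound shows that the result is continuous at time $1$, and it proves (b).
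\end{proof}

\begin{proposition}\label{prop:equiv}
Let $\Psi$ be a $K$-chart of $\Gamma$ at scale $\rho$. Put $f=\Phi_\rho|_\Gamma:\Gamma\to\R^d$ and $g=R\circ\Psi:\R^d\to\Gamma$. With $C$ depending only on $K,d,\alpha$, and all distances measured in $\|\cdot\|_\rho$:
\begin{enumerate}[label=(\alph*)]
\item $\Psi(f(z))$ is within $C$ of $z$, and $g(y)$ is within $C$ of $\Psi(y)$;
\item $g\circ f$ is homotopic to $\mathrm{id}_\Gamma$, and the path of each $z$ stays within $C$ of $z$;
\item $f\circ g$ is homotopic to $\mathrm{id}_{\R^d}$, and along the path of each $y$ the map $\Psi$ stays within $C$ of $\Psi(y)$.
\end{enumerate}
In particular, the second component $G$ of $\Psi$ satisfies $d_h(G,G_m)\le C\eta$.
\end{proposition}

\begin{proof}
The chart inequality gives $\|\Psi(f(z))-z\|_\rho\le K$. Given $y$, choose $z_y\in\Gamma$ with $\Phi_\rho z_y=y$. Then $\|\Psi(y)-z_y\|_\rho\le K$, and Lemma~\ref{lem:retract}(a) completes the proof of (a).

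The homotopy $R((1-s)\Psi(f(z))+sz)$ joins $g\circ f$ to $R|_\Gamma$ and stays within $C$ of $z$. Follow it by the homotopy of Lemma~\ref{lem:retract}(b). This proves (b).

By (a), $\|g(y)-z_y\|_\rho\le C$, so $|f(g(y))-y|\le\sqrt2\,C$. Use the straight line homotopy from $y$ to $f(g(y))$. By the chart inequality, $\Psi$ stays within a constant of $z_y$ along it, and hence within a constant of $\Psi(y)$. This proves (c). Finally, a distance $C$ in $\|\cdot\|_\rho$ is a distance at most $C\eta$ in $\xi$ and at most $C\rho$ in $x$.
\end{proof}

For a bounded Borel function $v$, let $\Psi_v$ be the output of Steps 2--5 with $v$ in place of $\tilde m$.

\begin{lemma}\label{lem:tour}
Let $m\in\Sigma$, and suppose that
\begin{equation}\label{eq:good}
|D_v(x,x')-D_m(x,x')|\le A\rho^\alpha\qquad\text{for all }x,x'\in\mathcal G\text{ with }|x-x'|\ge\rho .
\end{equation}
Then $\Psi_v$ is a $K$-chart of $\Gamma_m$ at scale $\rho$, where $K$ depends only on $A,d,L,M$.
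\end{lemma}

\begin{proof}
Fix $j$ and $(x^*,\xi^*)\in\Gamma$ with $\Phi_\rho(x^*,\xi^*)=j$. Then $\nabla V_j(x^*)=-\xi^*$, so
\begin{equation}\label{eq:V}
V_j(x')-V_j(x^*)=-\ip{\xi^*}{x'-x^*}+2L\rho^{\alpha-2}|x'-x^*|^2 .
\end{equation}
Integration by parts gives
\[
D_m(x,x')=\int_0^14\min(t,1-t)\,\ip{\nabla m(x_t)}{x'-x}\,dt,
\]
and the weight is a probability density. Combine this with \eqref{eq:ray} and \eqref{eq:V}. For $|x'-x^*|\ge\rho$ we have $|x'-x^*|^\alpha\le\rho^{\alpha-2}|x'-x^*|^2$, and therefore
\begin{equation}\label{eq:margin}
D_m(x^*,x')+V_j(x')-V_j(x^*)\ \ge\ L\rho^{\alpha-2}|x'-x^*|^2 .
\end{equation}

Let $x^\circ$ be a grid point nearest to $x^*$, so that $|x^\circ-x^*|\le\sqrt d\rho^\alpha$. The coordinates of $x^*$ that equal $\pm1$ are unchanged in $x^\circ$. Hence $x^\circ-x^*$ is orthogonal to $N_W(x^*)$, and $|\ip{\xi^*}{x^\circ-x^*}|\le M|x^\circ-x^*|$. By \eqref{eq:V}, $|V_j(x^\circ)-V_j(x^*)|\le C\rho^\alpha$. Since $m$ is $M$-Lipschitz, also $|D_m(x^\circ,x')-D_m(x^*,x')|\le C\rho^\alpha$.

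Now \eqref{eq:good} and \eqref{eq:margin} give a constant $K_1$ such that $S_j(x^\circ,x')>0$ for all $x'\in\mathcal G$ with $|x'-x^\circ|>K_1\rho$. Thus
\[
\operatorname{rad}_j(\hat x_j)\le\operatorname{rad}_j(x^\circ)\le K_1\rho .
\]
The function $S_j$ is antisymmetric, so one of $S_j(x^\circ,\hat x_j)$ and $S_j(\hat x_j,x^\circ)$ is non-positive. In either case $|\hat x_j-x^\circ|\le K_1\rho$. Since $(\hat\xi_j-\xi^*)/\eta=-(\hat x_j-x^*)/\rho$, we obtain
\[
\|(\hat x_j,\hat\xi_j)-(x^*,\xi^*)\|_\rho\le\sqrt2\,(K_1+\sqrt d).
\]
Lemma~\ref{lem:minty} finishes the proof.
\end{proof}

For a segment of length at least $\rho$ and a cube $Q$ of the partition in Step 1, let $\lambda_Q$ be the fraction of the segment that lies in $Q$. Then
\begin{equation}\label{eq:lambda}
\sum_Q\lambda_Q=1,\qquad \lambda_Q\le\sqrt d\,w/\rho .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $\rho=\rho_n$. There is a constant $A$ such that, for $n\ge n_0$ and all $m\in\Sigma$, inequality \eqref{eq:good} holds for $v=\tilde m$ with probability at least $1-1/n$.
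\end{lemma}

\begin{proof}
For a cube $Q$ with centre $c_Q$, let $e(x)=(1,(x-c_Q)/w)^\top$ and $T_Q=\sum_{X_i\in Q}e(X_i)e(X_i)^\top$. By A.1, the eigenvalues of $\mathbb ET_Q$ lie between two positive multiples of $nw^d$. Each entry of $T_Q$ is a sum of $n$ independent bounded variables with variance at most $Cw^d$. Moreover,
\[
nw^d\ \ge\ \rho^{\alpha/\beta-1-2\alpha}\log n\ \ge\ \rho^{-1-\alpha}\log n ,
\]
which grows like a power of $n$. By Bernstein's inequality, for $n\ge n_0$ and with probability at least $1-1/(2n)$, every $T_Q$ has all its eigenvalues between $cnw^d$ and $Cnw^d$. In particular every cube contains at most $Cnw^d$ design points. We condition on such a design.

For $x\in Q$ we have $\tilde m(x)=\sum_{X_i\in Q}l_i(x)Y_i$, where $l_i(x)=e(x)^\top T_Q^{-1}e(X_i)$. These weights satisfy $|l_i(x)|\le C/(nw^d)$ and reproduce affine functions. By B.2, $m$ is within $Cw^\beta$ of an affine function on $Q$. So the conditional bias of $\tilde m$ is at most $Cw^\beta\le C\rho^\alpha$ everywhere, and the same bound holds for the bias of $D_{\tilde m}$.

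The noise in $D_{\tilde m}(x,x')$ is $\sum_ia_iu_i$, with $|a_i|\le C\lambda_Q/(nw^d)$ when $X_i\in Q$. By \eqref{eq:lambda},
\[
\sum_ia_i^2\le\frac C{nw^d}\sum_Q\lambda_Q^2\le\frac C{n\rho w^{d-1}}\le\frac C{n\rho^\gamma}=\frac{C\rho^{2\alpha}}{\log n}.
\]
There are at most $n^C$ pairs of grid points. By A.2 and a union bound, all the noise terms are at most $C\rho^\alpha$ with probability at least $1-1/(2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}(i)]
By Lemmas~\ref{lem:noise} and~\ref{lem:tour}, with probability at least $1-1/n$ the map $\hat\Psi$ is a $K$-chart of $\Gamma_m$ at scale $\rho_n$. Proposition~\ref{prop:equiv} gives $d_h(\hat G,G_m)\le C\eta=4CLr_n$, and also the assertions of Remark~\ref{rem:window}. Theorem~\ref{th:known} gives the remaining bounds.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem~\ref{th:stab}]
Let $h=m'-m\ne0$, and choose $\rho\le1$ with $\rho^{\alpha+\gamma/p}=\|h\|_{L^p}$. On each cube $Q$ the function $h$ is within $Cw^\beta$ of an affine function. All norms on affine functions are equivalent, so
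\[
\sup_Q|h|\le Cw^\beta+Cw^{-d/p}\|h\|_{L^p(Q)} .
\]
By \eqref{eq:lambda} and H\"older's inequality, for $|x-x'|\ge\rho$,
\[
|D_h(x,x')|\le4\sum_Q\lambda_Q\sup_Q|h|\le Cw^\beta+Cw^{-d/p}(w/\rho)^{1/p}\|h\|_{L^p}\le C\rho^\alpha .
\]
By Lemma~\ref{lem:tour}, $\Psi_{m'}$ is a chart of both $\Gamma_m$ and $\Gamma_{m'}$. Proposition~\ref{prop:equiv} and the triangle inequality give $d_h(G_m,G_{m'})\le C\rho^{\alpha-1}$.
\end{proof}

\subsection{Proof of the lower bounds}

In this subsection $w=\rho^{\alpha/\beta}\le\rho$, and we write $x=(x_1,\bar x)$ with $\bar x\in\R^{d-1}$. We use the convex function
\[
\psi_w(y)=c_0(w^2+|y|^2)^{\beta/2}
\]
on $\R^{d-1}$ or on $\R^d$. Its Hessian is at least $c\,c_0w^{\beta-2}I$ on $\{|y|\le w\}$. Its gradient and Hessian are bounded by $Cc_0(w+|y|)^{\beta-1}$ and $Cc_0(w+|y|)^{\beta-2}$. Use the Hessian bound when $|y-y'|\le\frac12\max(|y|,|y'|,w)$, and the gradient bound otherwise. It follows that, for a small fixed $c_0$, the function $\psi_w$ satisfies B.2 with $M/2$ in place of $M$, uniformly in $w\le1$.

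\begin{proof}[Proof of Theorem~\ref{th:rate}(ii), and of sharpness in Theorem~\ref{th:stab}]
\emph{The functions.} Let $S$ be a small round $k$-sphere centred at the origin of $\R^d$. For $k=0$ take two points on the $x_1$-axis. Let $\chi\ge0$ be a smooth non-increasing function of the distance to $S$, equal to $1$ near $S$, and supported in a thin tube around $S$ inside $\{|x|<1/5\}$. For $0<s<1$ the set $\{\chi>s\}$ is a tube that deformation retracts onto $S$. Put
\[
\varphi(x)=\int_{-\infty}^{x_1}\big[\chi(s,\bar x)-\chi(s-\tfrac12,\bar x)\big]\,ds .
\]
Then $\varphi$ is smooth and supported in the open unit ball, and $\{\partial_1\varphi>s\}=\{\chi>s\}$ for $s>0$.

Let $\rho$ be small. Take $N\ge c/\rho$ points $a_l\in[-\frac14,\frac14]$ at spacing $2\rho$, and define
\[
m_0(x)=\psi_w(\bar x),\qquad
b_l(x)=\delta\rho^\alpha\varphi\Big(\frac{x_1-a_l}\rho,\frac{\bar x}w\Big),\qquad m_l=m_0+b_l .
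\]
Here $\delta>0$ is a small constant, and $m_0$ is constant if $d=1$. The $b_l$ have disjoint supports, which lie in the interior of $W$ and in $\{|x_1|<\frac12\}$.

\emph{Membership in $\Sigma$.} We have $|\nabla b_l|\le C\delta w^{\beta-1}$ and $\|\nabla^2b_l\|\le C\delta w^{\beta-2}$. These bounds give B.2 for small $\delta$. On the support of $b_l$, for $v=(v_1,\bar v)$,
\[
\nabla^2m_l[v,v]\ \ge\ c\,c_0w^{\beta-2}|\bar v|^2-C\delta\big(\rho^{\alpha-2}v_1^2+w^{\beta-2}|\bar v|^2\big)\ \ge\ -C\delta\rho^{\alpha-2}v_1^2 ,
\]
and elsewhere the Hessian is positive semidefinite. A segment from $x$ to $x+v$ spends a fraction at most $\min(1,2\rho/|v_1|)$ of its length in this support. Therefore
\[
\ip{\nabla m_l(x+v)-\nabla m_l(x)}v\ \ge\ -C\delta\rho^{\alpha-2}\min(v_1^2,2\rho|v_1|)\ \ge\ -2C\delta|v|^\alpha ,
\]
which is B.1 for small $\delta$. The function $m_0$ is convex and also lies in $\Sigma$.

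\emph{Separation.} Put $\kappa=\delta\rho^{\alpha-1}$. Consider $t\in\R^d$ with $0<t_1<\kappa$ and all other coordinates less than $-M$. Since $\partial_1m_0=0$, the set $F_t=\{G_{m_0}>t\}$ lies over the face $x_1=1$. Its fibres over that face are convex, and it contains the section $x\mapsto(x,\nabla m_0(x)+(t_1+1)e_1)$. So $F_t$ is contractible.

The set $\{G_{m_l}>t\}$ is the disjoint union of $F_t$ and a copy of $\{\chi>t_1/\kappa\}$. Hence the internal maps of $PH_k(G_{m_l})$ between such values of $t$ have rank larger than $\dim H_k(F_t)$. Take $t_1=\kappa/2$. An $\epsilon$-interleaving with $\epsilon<\kappa/4$ would factor the internal map from $t$ to $t-2\epsilon\mathbf 1$ through $H_k(F_{t-\epsilon\mathbf 1})$, which is impossible. Thus
\begin{equation}\label{eq:sep}
d_I\big(PH_k(G_{m_l}),PH_k(G_{m_0})\big)\ge\delta\rho^{\alpha-1}/4 .
\end{equation}
Since $\|b_l\|_{L^p}\le C\rho^{\alpha+\gamma/p}$, the exponent in Theorem~\ref{th:stab} is sharp.

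\emph{Testing.} Take $\rho=\rho_n$, and let $\Lambda_l=d\PP_{m_l}/d\PP_{m_0}$. Then
\[
\mathbb E_{m_0}\Lambda_l\Lambda_{l'}=\Big(\mathbb E\,e^{b_l(X_1)b_{l'}(X_1)/\sigma^2}\Big)^n .
\]
This equals $1$ for $l\ne l'$. For $l=l'$ it is at most $\exp(Cn\delta^2\rho^{2\alpha+\gamma})=n^{C\delta^2}$. So the chi-square divergence of the mixture $N^{-1}\sum_l\PP_{m_l}$ from $\PP_{m_0}$ is at most $n^{C\delta^2}/N$. It tends to zero for small $\delta$, because $N$ grows like a power of $n$. The two error probabilities of any test of $m_0$ against the mixture therefore sum to at least $1-o(1)$. Apply this to the test that accepts $m_0$ when $d_I(\widehat{PH},PH_k(G_{m_0}))<\delta r_n/8$, and use \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}(iii)]
Now let $w=n^{-1/(2\beta+d)}$, $m_0(x)=\psi_w(x)$ and $m_1(x)=m_0(x)+\delta w^\beta\varphi(x/w)$. For small $\delta$, the derivative bounds above show that both functions are convex and satisfy B.2. Their gradients differ by at least $c\delta w^{\beta-1}$ at some point. The Kullback--Leibler divergence between the two laws is at most $Cn\delta^2w^{2\beta+d}=C\delta^2$. By Pinsker's inequality their total variation distance is at most $1/2$ for small $\delta$, and the two-point argument gives the claim.
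\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cone}]
The cone $\mathcal K$ contains a diagonal matrix whose first entry is negative. Adding an element of $\mathcal P$ and rescaling, we find $a>0$ with $\operatorname{diag}(-a,1,\dots,1)\in\mathcal K$. Define $U$ by $U(0)=0$ and $U'(r)=r(1+r^2)^{-(1+a)/2}$, and put
\[
m_s(x)=Ms\,U(|x|/s),\qquad s>0 .
\]
This function is smooth, and $|\nabla m_s|\le M$. With $r=|x|/s$, its Hessian has the eigenvalues $(M/s)\,U''(r)$, once, and $(M/s)\,U'(r)/r$, $d-1$ times. Their ratio is $1-(1+a)r^2/(1+r^2)\ge-a$. Hence $m_s\in\Sigma_{\mathcal K}$, and also $0\in\Sigma_{\mathcal K}$.

As $s\to0$, we have $m_s\to0$ uniformly, and $\nabla m_s\to0$ uniformly on the slice $x_1=\frac12$. But $\nabla m_s(se_1)=\kappa e_1$, where $\kappa=MU'(1)$. Let $s$ be small, and let $t$ have $t_1\in[\kappa/4,3\kappa/4]$ and all other coordinates less than $-M$. Then $\{G_{m_s}>t\}$ contains the points $(se_1,\kappa e_1)$ and $(e_1,\kappa e_1)$, and it does not meet the slice between them. So the internal maps of $PH_0(G_{m_s})$ in this range have rank at least two. For $m=0$ the corresponding sets are contractible, as shown above for $F_t$. The interleaving distance is therefore at least $\kappa/4$. For fixed $n$, the total variation distance between $\PP_{m_s}$ and $\PP_0$ tends to zero with $s$. The claim follows with $c=\kappa/8$.
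\end{proof}

\subsection{Proof of Theorem~\ref{th:convex} and Corollary~\ref{cor:test}}

Put $F_\zeta(x)=m(x)-\ip\zeta x$ and $E_\zeta=F_\zeta-\min_WF_\zeta$. Call $x\in W$ \emph{stationary} for $\zeta$ if $(x,\zeta)\in\Gamma$. Equivalently, $\ip{\nabla F_\zeta(x)}{x'-x}\ge0$ for all $x'\in W$. Every minimizer of $F_\zeta$ is stationary. Note that
\begin{equation}\label{eq:Elip}
|E_\zeta-E_{\zeta'}|\le2\sqrt d\,|\zeta-\zeta'| .
\end{equation}

\begin{lemma}\label{lem:aumann}
Let $m\in C^1(W)$ and $A,r>0$. Call $\zeta$ \emph{good} if $E_\zeta(x)\le Ar$ at every point $x$ that is stationary for $\zeta$. If every ball of radius $r$ contains a good $\zeta$, then $\|m-\check m\|_\infty\le Cr$, where $C$ depends only on $A$ and $d$.
\end{lemma}

\begin{proof}
First we show that $\{E_\zeta\le t\}$ is a retract of $W$ if $\zeta$ is good and $t>Ar$. No point of the compact set $\{E_\zeta\ge t\}$ is stationary. A partition of unity therefore gives a smooth map $v:\R^d\to W$ with $\ip{\nabla F_\zeta(x)}{v(x)-x}\le-c<0$ on this set. The flow of $\dot x=v(x)-x$ preserves the convex set $W$. It reaches $\{E_\zeta\le t\}$ in finite time, and it does so transversally, so the entrance time is continuous. Stopping the flow at that time gives the retraction.

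Next, triangulate $\R^d$ by simplices of diameter at most $r$. We construct a continuous map $\omega:\R^d\to W$ by induction on the skeleta, so that $E_\zeta(\omega(\zeta))\le C_ir$ on the $i$-skeleton. At a vertex $\zeta$ take a minimizer of $F_\zeta$. For an $i$-simplex, choose a good $\zeta'$ within $2r$ of all its points. By \eqref{eq:Elip}, $\omega$ maps the boundary of the simplex into $\{E_{\zeta'}\le t\}$, where $t=(C_{i-1}+4\sqrt d+A+1)r$. Extend $\omega$ over the simplex with values in $W$, and compose the extension with the retraction onto $\{E_{\zeta'}\le t\}$. By \eqref{eq:Elip} again, we may take $C_i=t/r+4\sqrt d$.

Finally, let $x_0$ be an interior point of $W$. Since $m$ is bounded and $E_\zeta(\omega(\zeta))\le C_dr$, the difference $\max_{x\in W}\ip\zeta x-\ip\zeta{\omega(\zeta)}$ is bounded in $\zeta$. Hence $\ip\zeta{\omega(\zeta)-x_0}>0$ on a large sphere. By Brouwer's theorem, $\omega(\zeta)=x_0$ for some $\zeta$. The affine function $\ip\zeta\cdot+\min_WF_\zeta$ lies below $m$ and is within $C_dr$ of $m$ at $x_0$. So $m-\check m\le C_dr$ in the interior. The function $\check m$ is upper semicontinuous on the cube, as is every convex function on a polytope, so the bound extends to the boundary.
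\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Let $m$ be convex. The fibre of $G_m$ over $\zeta$ is a copy of the set of minimizers of $F_\zeta$, which is non-empty and convex. A proper surjection onto $\R^d$ with connected fibres pulls connected sets back to connected sets. So each set $\{|G_m-\zeta|<t\}$ is connected. It is open in $\Gamma\cong\R^d$, and hence path connected. Thus $\ell(G_m)=0$.

For the converse write $\ell=\ell(G_m)$. Since $\|m-\check m\|_\infty\le2\sqrt dM$, we may assume that $\ell<4L$. Fix $\eta\in(\ell,4L]$, and define $\rho\le1$ by $\eta=4L\rho^{\alpha-1}$. For $0<t<\eta-\ell$, only the infinite bar of $\mathcal B_0(G_m,\zeta)$ can contain $[t,\eta]$. Therefore all points of $\Gamma$ with $\xi=\zeta$ lie in one path component of
\[
U_\zeta=\{(x,\xi)\in\Gamma:\ |\xi-\zeta|<\eta\}.
\]

Cover $\Gamma$ by the cells $\Gamma\cap\Phi_\rho^{-1}(j+[0,1]^d)$, $j\in\Z^d$. By \eqref{eq:quasi}, each cell has diameter at most $C\rho$ in $x$ and at most $C\eta$ in $\xi$. Let $J(\zeta)$ be the number of cells that meet $U_\zeta$. Integrating \eqref{eq:ray} gives
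\[
F_\zeta(x')-F_\zeta(x)\ge\ip{\xi-\zeta}{x'-x}-L|x'-x|^\alpha\qquad\text{for }(x,\xi)\in\Gamma,\ x'\in W.
\]
Apply this in both directions to two points of $U_\zeta$ in the same cell. It shows that $F_\zeta$ varies by at most $C\rho^\alpha$ on the part of a cell that lies in $U_\zeta$. The values of $F_\zeta$ along a path in $U_\zeta$ fill an interval, which is covered by $J(\zeta)$ sets of diameter at most $C\rho^\alpha$. Taking a path from a stationary point to a minimizer, we obtain
\begin{equation}\label{eq:sard}
E_\zeta(x)\le C\rho^\alpha J(\zeta)\qquad\text{for every $x$ that is stationary for }\zeta .
\end{equation}

Put $r=4L\rho^{\alpha-2d/(d+1)}$, so that $\eta\le r\le4L$, and let $\zeta$ range over a ball of radius $r$. The indices $j$ of the cells that are ever counted lie in a ball of radius $C(1/\rho+r/\eta)\le C/\rho$. So there are at most $C\rho^{-d}$ such cells. Each is counted for a set of $\zeta$ of volume at most $C\eta^d$. By averaging, some $\zeta$ in the ball has $J(\zeta)\le C(\eta/(\rho r))^d$. For this $\zeta$, the right side of \eqref{eq:sard} is at most
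\[
C\rho^{(d+1)\alpha-2d}\,r^{-d}\ \le\ Cr .
\]
Lemma~\ref{lem:aumann} now gives $\|m-\check m\|_\infty\le Cr\le C\eta^\theta$. Let $\eta$ decrease to $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
A convex function satisfies B.1. On the event of Theorem~\ref{th:rate}(i), the bottleneck bounds give $|\ell(\hat G)-\ell(G_m)|\le2\epsilon_n$. Together with the first part of Theorem~\ref{th:convex}, this proves both error bounds.

For the last assertion, use the functions $m_0$ and $m_l$ from the proof of Theorem~\ref{th:rate}(ii), with $k=0$. The function $m_0$ is convex. Each $m_l$ is even in $\bar x$, so its gradient equals $\zeta=\delta r_ne_1$ at some point of the $x_1$-axis with $|x_1|<\frac12$. The point $(e_1,\zeta)$ also lies in $\Gamma_{m_l}$. A path in $\Gamma_{m_l}$ between these two points crosses the slice $x_1=\frac12$, where $\xi_1=0$. Hence $\ell(G_{m_l})\ge\delta r_n$. We have already shown that the two error probabilities of any test of $m_0$ against the mixture of the $m_l$ sum to at least $1-o(1)$.
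\end{proof}

\end{document}
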